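\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{\PP}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cut}[1]{\langle #1\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\begin{document}

\title[Joint approximation of partial sum and maxima processes]{On joint approximation in probability of partial sum and maxima processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

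\begin{abstract}
We consider a strictly stationary, jointly regularly varying sequence with index $\alpha\in(0,2)$, under the mixing, anticlustering, small value and cluster moment conditions which, for clusters of constant sign, are known to give weak $M_1$ convergence in distribution of the joint partial sum and maxima process. We strengthen this to approximation in probability by rescalings of a single copy of the limit. With no further assumption this is possible along any sample sizes whose successive ratios tend to infinity, and it can fail along geometric ones. We give a necessary and sufficient condition for approximation along all integers with the data and the limit jointly stationary. Strong mixing at any rate implies this condition. These approximations hold at each fixed time, and in the weak $M_1$ metric if clusters have constant sign. If the sequence is also absolutely regular, its sums and maxima are approximated in the uniform metric, with no sign condition, by those of a jointly stationary stable moving average.
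\end{abstract}

\maketitle

\section{Introduction}

Let $(X_k)_{k\in\Z}$ be a strictly stationary sequence whose tails are regularly varying with index $\alpha\in(0,2)$. For independent variables, the joint functional limit of partial sums and maxima was found by Chow and Teugels~\cite{ChTe}. It consists of a stable L\'evy process and an extremal process. Krizmani\'c~\cite{Kr} extended this to sequences whose extremes come in clusters. Choose $a_n$ with $n\PP(|X_0|>a_n)\to1$, put $b_n=0$ for $\alpha<1$ and $b_n=a_n^{-1}\E(X_01_{\{|X_0|\le a_n\}})$ for $\alpha\ge1$, and let
\begin{equation}\label{e:Ln}
L_n(t)=(V_n(t),W_n(t))=\bigg(\sum_{k=1}^{\floor{nt}}\Big(\frac{X_k}{a_n}-b_n\Big),\ \bigvee_{k=1}^{\floor{nt}}\frac{X_k}{a_n}\vee0\bigg).
\end{equation}
His theorem states that $L_n\dto L=(V,W)$ in the weak $M_1$ topology, under joint regular variation and Conditions~\ref{c:mix}--\ref{c:small} below, provided the extremes in a cluster have the same sign. He also showed that convergence can fail in the standard $M_1$ topology.

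Basrak, Planini\'c and Soulier~\cite{BPS} treated sums without a sign condition in a space of decorated c\`adl\`ag functions, and Freitas et al.~\cite{FFMT} obtained decorated limits for dynamical systems. Joint limits of sums, maxima and $\ell^p$ norms are given by Matsui, Mikosch and Wintenberger~\cite{MMW}, and a functional theorem for self-normalized sums by Krizmani\'c~\cite{Kr24}. These results describe the law of the normalized process, one sample size at a time. A stronger statement is an \emph{invariance principle in probability}: the sequence is realized together with one copy of the limit, whose rescalings approximate it as $n\to\infty$. Such principles were proved for sums of independent variables by Simons and Stout~\cite{SiSt}, and for independent and $\varphi$-mixing variables by Philipp~\cite{Ph}. They do not follow from the Skorohod representation theorem, whose copies of $L_1,L_2,\dots$ need not come from one sequence $(X_k)$.

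In this paper we determine when the theorem of~\cite{Kr} can be strengthened in this way, and we ask in addition that the approximating process be \emph{jointly stationary} with the data. Let $L^{(n)}$ denote the rescaling of $L$ from the time interval $[0,n]$ to $[0,1]$. Under joint regular variation and Conditions~\ref{c:mix}--\ref{c:small}, our main result, Theorem~\ref{t:main}, says the following.

\begin{enumerate}
\item[(i)] If $n_{k+1}/n_k\to\infty$, there is one copy of $L$ such that $L_{n_k}-L^{(n_k)}$ tends to zero in probability. This needs no hypothesis beyond those of~\cite{Kr}, and it can fail for geometric sequences $(n_k)$.
\item[(ii)] A jointly stationary copy of $L$ with $L_n-L^{(n)}\to0$ in probability exists if and only if the asymptotic independence of blocks holds uniformly in the number of blocks (Condition~\ref{c:U}). Strong mixing suffices, at any rate.
\item[(iii)] If the sequence is absolutely regular, at any rate, then $L_n$ is approximated in probability in the \emph{uniform} metric, with no sign condition. The approximation is the sum and maxima process of a jointly stationary stable moving average, whose L\'evy measure is the tail measure of $(X_k)$.
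\end{enumerate}
In (i) and (ii) the convergence holds at each fixed time, and in the weak $M_1$ metric under the sign condition. Parts (ii) and (iii) require more of the dependence than Condition~\ref{c:mix}, and our examples show that this cannot be avoided. We do not obtain rates.

Several ideas are borrowed. The sequential coupling is that of Berkes and Philipp~\cite{BePh}; see also Bradley~\cite{Br} for strongly mixing sequences. Condition~\ref{c:U} uses the version of Ornstein's distance due to Gray, Neuhoff and Shields~\cite{GNS}, and bounding such a distance through entropy is Marton's method~\cite{Ma}. Averaging over the position of the origin appears in work on Eagleson's theorem~\cite{Go} and on scenery flows~\cite{Ho}. Max-stable processes with a prescribed tail process or tail measure are constructed in~\cite{Ja,DHS,PlSo}. To our knowledge the new elements are the entropy argument that glues couplings at different scales into one stationary coupling, and the pathwise matching of the clusters of $(X_k)$ with those of a stable process.

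Section~\ref{s:prel} fixes the assumptions and the limiting objects. Section~\ref{s:main} constructs the three couplings and proves the main theorem. Section~\ref{s:ex} contains an illustration and two counterexamples.

\section{Preliminaries}\label{s:prel}

\subsection{Regular variation}

We write $\|\cdot\|$ for the supremum norm on $\R^d$ and on the space $c_0$ of two-sided sequences tending to zero. We put $|y|_1=\sum_j|y_j|$ and $\cut{x}=\|x\|\wedge1$.

Joint regular variation with index $\alpha$ is equivalent to the existence of a \emph{tail process} $Y=(Y_j)_{j\in\Z}$, with $\PP(|Y_0|>x)=x^{-\alpha}$ for $x\ge1$, which is the limit in finite-dimensional distributions of $(X_j/x)_j$ given $|X_0|>x$, as $x\to\infty$; see~\cite{BaSe}. Let $\mu$ be the vague limit of $n\PP(X_0/a_n\in\cdot\,)$ on $[-\infty,\infty]\setminus\{0\}$. The \emph{tail measure} $\nu$ is the shift-invariant measure on $\R^\Z\setminus\{0\}$, homogeneous with index $-\alpha$, whose restriction to $\{|y_0|>1\}$ is the law of $Y$.

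Suppose that $Y\in c_0$ almost surely. Then $\nu$ is carried by $c_0$ and
\begin{equation}\label{e:theta}
\theta:=\PP\big(\textstyle\sup_{j\ge1}|Y_j|\le1\big)=\PP\big(\sup_{j\le-1}|Y_j|\le1\big)>0 .
\end{equation}
Let $\kappa$ be the restriction of $\nu$ to the sequences whose modulus first attains its maximum at $0$. Then $\nu$ is the sum of all shifts of $\kappa$, and $\kappa$ is the image of $\theta\alpha x^{-\alpha-1}\rmd x\times\PP(Q\in\cdot\,)$ under $(x,Q)\mapsto xQ$, for a random sequence $Q$ with $\|Q\|=1$. The nonzero entries of $Q$ form the cluster $(\eta_j)$ of~\cite{BaTa,Kr}. For these facts see Planini\'c and Soulier~\cite[Sections 1 and 3]{PlSo}. In particular
\begin{equation}\label{e:marg}
\int\sum_jf(y_j)\,\kappa(\rmd y)=\int f\,\rmd\mu\qquad(f\ge0,\ f(0)=0).
\end{equation}
Hence $\theta\E\sum_j|Q_j|^\alpha=1$, and $\E|Q|_1^\alpha<\infty$ when $\alpha\le1$.

\subsection{Point processes and dependence conditions}

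The next two conditions refer to the same integers $r_n\to\infty$, $r_n=o(n)$.

\begin{cond}\label{c:mix}
For every continuous $f\ge0$ on $[0,1]\times([-\infty,\infty]\setminus\{0\})$ with compact support,
\[
\E\exp\Big\{-\sum_{i=1}^nf\Big(\frac in,\frac{X_i}{a_n}\Big)\Big\}-\prod_{k=1}^{\floor{n/r_n}}\E\exp\Big\{-\sum_{i=1}^{r_n}f\Big(\frac{kr_n}n,\frac{X_i}{a_n}\Big)\Big\}\to0 .
\]
\end{cond}

\begin{cond}\label{c:ac}
For every $u>0$,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\PP\Big(\max_{m\le|i|\le r_n}|X_i|>ua_n\,\Big|\,|X_0|>ua_n\Big)=0.
\]
\end{cond}

Condition~\ref{c:ac} implies $Y\in c_0$ almost surely~\cite[Proposition 4.2]{BaSe}. The third condition is void for $\alpha<1$.

\begin{cond}\label{c:small}
If $\alpha\ge1$, then $\E|Q|_1^\alpha<\infty$ and, for every $\epsilon>0$,
\[
\lim_{u\downarrow0}\limsup_{n\to\infty}\PP\Big(\max_{l\le n}\Big|\sum_{k=1}^l\big(X_k1_{\{|X_k|\le ua_n\}}-\E(X_k1_{\{|X_k|\le ua_n\}})\big)\Big|>\epsilon a_n\Big)=0.
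\]
If $\alpha=1$, then also $\E\sum_j|Q_j|\log(|Q|_1/|Q_j|)<\infty$.
\end{cond}

\emph{Throughout Sections~\ref{s:prel} and~\ref{s:main}, $(X_k)$ is strictly stationary, jointly regularly varying with index $\alpha\in(0,2)$, and satisfies Conditions~\ref{c:mix}--\ref{c:small}.} By the \emph{sign condition} we mean that almost surely $Y$ has no two entries of opposite sign. It is assumed only where stated.

Let $\Pi=\sum_i\delta_{(T_i,y_i)}$, with $y_i=(y_{ij})_j$, be a Poisson process on $\R\times c_0$ with intensity $Leb\times\kappa$. By Basrak and Tafro~\cite[Theorem 3.1]{BaTa},
\begin{equation}\label{e:pp}
\sum_k\delta_{(k/n,\,X_k/a_n)}\dto\sum_i\sum_j\delta_{(T_i,\,y_{ij})}
\end{equation}
on $[0,1]\times([-\infty,\infty]\setminus\{0\})$. Stationarity and the regular variation of $(a_n)$ extend this to any bounded time interval.

For a bounded interval $J=(s,t]$, define $L_n(J)$ as in \eqref{e:Ln}, with $k$ ranging over the integers in $nJ$. Thus $L_n(t)=L_n((0,t])$. Put $B_{n,j}=L_n((j-1,j])$ and
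\[
D_{n,m}=\inf\frac1m\sum_{j=1}^m\E\cut{B_{n,j}-B_j^*},
\]
where the infimum is over all joint realizations of $(B_{n,j})_{j\le m}$ with independent copies $B_1^*,\dots,B_m^*$ of $B_{n,1}$. By Lemma~\ref{l:fidi} below, $D_{n,m}\to0$ for each fixed $m$. Our new condition asks for uniformity.

\begin{cond}\label{c:U}
$\lim_{n\to\infty}\sup_{m\ge1}D_{n,m}=0$.
\end{cond}

Let $\alpha_{\rm mix}(g)$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $A\in\sigma(X_k:k\le0)$ and $B\in\sigma(X_k:k\ge g)$. Let $\beta(g)$ be the total variation distance $\TV$ between the joint law of $(X_k)_{k\le0}$ and $(X_k)_{k\ge g}$ and the product of their laws. The sequence is \emph{strongly mixing} if $\alpha_{\rm mix}(g)\to0$, and \emph{absolutely regular} if $\beta(g)\to0$.

\subsection{The limiting processes and the weak $M_1$ topology}

Put $\chi(x)=x^2\wedge x$ for $x\ge0$. Then
\begin{equation}\label{e:delta}
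\delta(u):=\int\chi\Big(\sum_j|y_j|1_{\{|y_j|\le u\}}\Big)\kappa(\rmd y)\to0\qquad\text{as }u\downarrow0 .
\end{equation}
By dominated convergence it suffices to check that $\delta(1)<\infty$. The set $\{|y|_1\le1\}$ contributes a finite amount, because $\kappa(|y|_1>x)=\theta\E|Q|_1^\alpha\,x^{-\alpha}$. Its complement contributes at most $\int_{|y|_1>1}\sum_j(|y_j|\wedge1)\,\kappa(\rmd y)$. This is finite by \eqref{e:marg} if $\alpha<1$, and is at most $\int_{|y|_1>1}|y|_1\,\kappa(\rmd y)<\infty$ if $\alpha>1$. For $\alpha=1$ it equals $\theta\E\sum_j|Q_j|(1+\log(|Q|_1/|Q_j|))<\infty$.

Let $R$ be a centered compound Poisson process, in discrete or continuous time, on an interval over which its jumps have total intensity $\sigma$. Doob's inequality for the jumps of modulus at most $1$, and the triangle inequality for the others, give
\begin{equation}\label{e:doob}
\E\sup|R|\le2\Big(\int\chi(|x|)\,\sigma(\rmd x)\Big)^{1/2}+2\int\chi(|x|)\,\sigma(\rmd x).
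\end{equation}

For $\alpha\ge1$ and $u<1$ put $b^{(u)}=\int_{u<|x|\le1}x\,\mu(\rmd x)$ and $c_n=\int_{1<|x|\le n^{1/\alpha}}x\,\mu(\rmd x)$. For $\alpha<1$ let both be zero. Define $L(J)=(V(J),W(J))$ by
\[
V(J)=\lim_{u\downarrow0}\Big(\sum_{T_i\in J}\sum_jy_{ij}1_{\{|y_{ij}|>u\}}-|J|b^{(u)}\Big),\qquad W(J)=\bigvee_{T_i\in J}\bigvee_jy_{ij}\vee0,
\]
and set $L(t)=L((0,t])$. By \eqref{e:marg}, \eqref{e:delta} and \eqref{e:doob}, the limit exists in probability, locally uniformly in the endpoints of $J$. This $L$ is the limit of~\cite[Remark 3.6]{Kr}. The process $\Pi^{(n)}=\sum_i\delta_{(T_i/n,\,n^{-1/\alpha}y_i)}$ has the same law as $\Pi$. The copy of $L$ built from it is
\[
L^{(n)}(J)=n^{-1/\alpha}\big(V(nJ)-n|J|c_n,\ W(nJ)\big).
\]

The sequences $\hat y_i=(y_{i,k-\lceil T_i\rceil})_{k\in\Z}$ form a Poisson process with intensity $\nu$. Hence
\[
\xi_k=\lim_{u\downarrow0}\Big(\sum_i\hat y_{ik}1_{\{|\hat y_{ik}|>u\}}-b^{(u)}\Big),\qquad k\in\Z,
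\]
is a stationary $\alpha$-stable sequence, a mixed moving average with L\'evy measure $\nu$. Its sum and maxima process is
\[
\widetilde L_n(t)=(\widetilde V_n(t),\widetilde W_n(t))=n^{-1/\alpha}\bigg(\sum_{k=1}^{\floor{nt}}(\xi_k-c_n),\ \bigvee_{k=1}^{\floor{nt}}\xi_k\vee0\bigg).
\]

Let $V_n^{(u)}(t)=a_n^{-1}\sum_{k=1}^{\floor{nt}}X_k1_{\{|X_k|>ua_n\}}-tb^{(u)}$. For every $\epsilon>0$,
\begin{equation}\label{e:smallX}
\lim_{u\downarrow0}\limsup_{n\to\infty}\PP\Big(\sup_{t\le1}|V_n(t)-V_n^{(u)}(t)|>\epsilon\Big)=0 .
\end{equation}
For $\alpha\ge1$ this follows from Condition~\ref{c:small} and the definition of $\mu$. For $\alpha<1$ it follows from Markov's inequality and Karamata's theorem.

\begin{lem}\label{l:fidi}
If the endpoints of $J_{n,1},\dots,J_{n,p}$ converge to those of bounded intervals $J_1,\dots,J_p$, then $(L_n(J_{n,i}))_{i\le p}\dto(L(J_i))_{i\le p}$. The variables $\sup_{t\le1}\|L_n(t)\|$ are tight.
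\end{lem}

\begin{proof}
The limit in \eqref{e:pp} almost surely has no atom at a given time, and none of modulus $u$. So the claims hold, by continuous mapping, when only the terms of modulus greater than $u$ are kept and the centering is $|J|b^{(u)}$. Let $u\downarrow0$, using \eqref{e:smallX} and stationarity for the sums. The truncation changes the maxima by at most $u$.
\end{proof}

The weak $M_1$ topology on $D([0,1],\R^2)$ is induced by the metric $d_p$, the larger of the $M_1$ distances between the two coordinates. The space is Polish, and evaluation at $t$ is continuous at every function continuous at $t$; see Whitt~\cite[Chapter 12]{Wh}. The theorem that we improve is the following. In~\cite{Kr} the maximum is not truncated at zero, which changes $W_n$ by at most $|X_1|/a_n$.

\begin{thm}[{Krizmani\'c~\cite[Theorem 3.5]{Kr}}]\label{t:Kr}
If the sign condition holds, then $L_n\dto L$ in $D([0,1],\R^2)$ with the weak $M_1$ topology.
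\end{thm}

\section{Approximation of $L_n$ in probability}\label{s:main}

A \emph{coupling} is a probability space carrying a copy of $(X_k)$ and a copy of $\Pi$. It is \emph{stationary} if their joint law is unchanged when $X_k$ is replaced by $X_{k+1}$ and $T_i$ by $T_i-1$, for all $k$ and $i$. We use freely that joint laws with a common marginal can be realized on one space, by means of conditional distributions. In particular, every coupling can be realized on an extension of the original probability space.

\subsection{Auxiliary lemmas}

The first lemma is the construction of Berkes and Philipp~\cite{BePh}, in a form that does not need a first index.

\begin{lem}\label{l:BP}
Let $(\zeta_a)$ be variables with values in countable sets, indexed by a countable totally ordered set. Let $\pi_a$ be probability laws on these sets, and $\mathcal F_a=\sigma(\zeta_b:b<a)$. On an extension of the space there are independent variables $\zeta_a^*$ with laws $\pi_a$ such that
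\[
\PP(\zeta_a^*\ne\zeta_a)=\E\,\TV\big(\PP(\zeta_a\in\cdot\mid\mathcal F_a),\pi_a\big).
\]
\end{lem}

\begin{proof}
Take independent uniform variables $U_a$, independent of everything else. Let $\zeta^*_a$ be a fixed measurable function of $\zeta_a$, $\PP(\zeta_a\in\cdot\mid\mathcal F_a)$ and $U_a$ that realizes a maximal coupling of this conditional law with $\pi_a$. Given $\mathcal F_a\vee\sigma(U_b:b<a)$, the variable $\zeta_a^*$ has law $\pi_a$. All $\zeta_b^*$ with $b<a$ are measurable with respect to this $\sigma$-field, so every finite subfamily is independent.
\end{proof}

\begin{lem}\label{l:strong}
If $(X_k)$ is strongly mixing, then Condition~\ref{c:U} holds.
\end{lem}

\begin{proof}
Take integers $g_n\to\infty$ with $g_n=o(n)$, and put $B'_{n,j}=L_n((j-1+g_n/n,j])$. By Lemma~\ref{l:fidi}, $\E\cut{B_{n,j}-B'_{n,j}}\to0$, and this expectation does not depend on $j$. So it suffices to treat $B'_{n,j}$.

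Given $\epsilon>0$, partition $\R^2$ into $q$ cells, all but one of diameter at most $\epsilon$, so that $B'_{n,1}$ lies in the exceptional cell with probability at most $\epsilon$ for every $n$. Let $\zeta_j$ be the cell containing $B'_{n,j}$. For each cell $C$,
\[
\E\big|\PP(\zeta_j=C\mid\zeta_1,\dots,\zeta_{j-1})-\PP(\zeta_j=C)\big|\le2\alpha_{\rm mix}(g_n).
\]
Lemma~\ref{l:BP} gives independent copies $\zeta_j^*$ of $\zeta_1$ with $\PP(\zeta_j^*\ne\zeta_j)\le q\alpha_{\rm mix}(g_n)$. Draw $B_j^*$ independently from the law of $B'_{n,1}$ conditioned on the cell $\zeta_j^*$. Then $\E\cut{B'_{n,j}-B_j^*}\le2\epsilon+q\alpha_{\rm mix}(g_n)$ for all $j$.
\end{proof}

For a coupling and an interval $I$ with integer endpoints, write
\[
\Delta_n(I)=L_n(I/n)-L^{(n)}(I/n).
\]

\begin{lem}\label{l:scale}
If $N\to\infty$ and $n/N\to t\in(0,\infty)$, then
\[
\E\cut{\Delta_n(I)-(N/n)^{1/\alpha}\Delta_N(I)}\to0,
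\]
uniformly over all couplings and all such intervals $I$ of length $n$.
\end{lem}

\begin{proof}
By the definitions,
\begin{align*}
L_n(I/n)&=(a_N/a_n)L_N(I/N)+\big(n(b_Na_N/a_n-b_n),0\big),\\
L^{(n)}(I/n)&=(N/n)^{1/\alpha}L^{(N)}(I/N)+\big(n^{1-1/\alpha}(c_N-c_n),0\big).
\end{align*}
For $\alpha<1$ both constants vanish. For $\alpha\ge1$ both tend to $\int x\,(1_{\{|x|\le t^{-1/\alpha}\}}-1_{\{|x|\le1\}})\,\mu(\rmd x)$. Moreover $a_N/a_n\to t^{-1/\alpha}$, and the laws of $L_N(I/N)$ are tight and do not depend on the position of $I$.
\end{proof}

\subsection{Widely separated scales}

Our standing assumptions give no mixing estimate between different scales. We obtain the necessary independence by randomizing the origin.

\begin{prop}\label{p:lac}
If $n_{k+1}/n_k\to\infty$, there is a coupling such that $L_{n_k}(t)-L^{(n_k)}(t)\pto0$ for every $t\in[0,1]$.
\end{prop}

\begin{proof}
Finitely many $k$ can be discarded at any point. Let $Z=(L(t))_{t\in\mathbb Q\cap(0,1]}$, and let $d\le1$ metrize the product topology on its state space. Let $Z_n(i)$ be the corresponding vector for $L_n$, computed from the shifted sequence $(X_{i+l})_l$. Lemma~\ref{l:fidi} shows that
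\begin{equation}\label{e:shift}
\E\,d(Z_n(i_n),Z_n(0))\to0\qquad\text{if }i_n/n\to0,
\end{equation}
and that $(Z_n(0),Z_n(i_n))$ converges in law to two independent copies of $Z$ if $i_n/n\to s\in[1,\infty)$.

For each $h$, take a finite partition $\mathcal P_h$ of the state space into continuity sets of the law of $Z$. We require that all cells but one have diameter at most $1/h$, and that the remaining cell has probability at most $1/h$. Choose powers of two $\ell_k$ with $\ell_k/n_k\to\infty$ so slowly that $\ell_k/n_{k+1}\to0$ and, for every $C\in\bigcup_h\mathcal P_h$,
\[
\max_{n_k\le i\le\ell_k}\big|\mathrm{Cov}\big(1_C(Z_{n_k}(0)),1_C(Z_{n_k}(i))\big)\big|\to0 .
\]
We may assume that $\ell_{k-1}$ divides $\ell_k$. Let $F_k(C)$ be the proportion of the multiples $i$ of $\ell_{k-1}$ in $[0,\ell_k)$ for which $Z_{n_k}(i)\in C$. At most a fraction $(2n_k+\ell_{k-1})/\ell_k\to0$ of the pairs of such multiples are closer than $n_k$. Hence $F_k(C)\to\PP(Z\in C)$ in $L^2$. If $h_k\to\infty$ slowly enough, then
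\begin{equation}\label{e:emp}
\sum_{C\in\mathcal P_{h_k}}\E|F_k(C)-\PP(Z\in C)|\to0 .
\end{equation}

Fix $K$. Let $\upsilon$ be uniform on $\{0,\dots,\ell_K-1\}$ and independent of $(X_l)$, and put $\upsilon_k=\ell_k\floor{\upsilon/\ell_k}$. For $k\le K$ let $\zeta_k$ be the cell of $\mathcal P_{h_k}$ containing $Z_{n_k}(\upsilon_{k-1})$. The variables $\zeta_{k+1},\dots,\zeta_K$ are functions of $(X_l)$ and $\upsilon_k$. Given $(X_l)$ and $\upsilon_k$, the law of $\zeta_k$ is $F_k$ computed from $(X_{\upsilon_k+l})_l$.

Apply Lemma~\ref{l:BP} in decreasing order of $k$, with the laws of the cells of $Z$ as targets. By Jensen's inequality, $\PP(\zeta_k^*\ne\zeta_k)$ is at most the sum in \eqref{e:emp}. Draw $Z_k^*$ independently from the law of $Z$ conditioned on $\zeta_k^*$. These are independent copies of $Z$. Since $0\le\upsilon-\upsilon_{k-1}<\ell_{k-1}=o(n_k)$, \eqref{e:shift} gives
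\[
\E\,d(Z_{n_k}(\upsilon),Z_k^*)\le\epsilon_k\qquad(k\le K),
\]
where $\epsilon_k\to0$ does not depend on $K$. The sequence $(X_{\upsilon+l})_l$ is a copy of $(X_l)$, and $Z_{n_k}(0)$ is a continuous function of $(X_l)$. A weak limit as $K\to\infty$ therefore gives $(X_l)$ and independent copies $Z_k^*$ with $\E\,d(Z_{n_k}(0),Z_k^*)\le\epsilon_k$ for all $k$.

Realize $Z_k^*$ as the vector built from $\Pi_k^{(n_k)}$, for independent copies $\Pi_k$ of $\Pi$. Let $\Pi$ agree with $\Pi_k$ on the time interval $(n_{k-1},n_k]$, and complete it independently elsewhere. Since $n_{k-1}/n_k\to0$, the copies of $L(t)$ built from $\Pi^{(n_k)}$ and $\Pi_k^{(n_k)}$ differ by $o_\PP(1)$. This proves the claim for rational $t$. Lemma~\ref{l:fidi} and the stochastic continuity of $L$ extend it to all $t$.
\end{proof}

\subsection{Gluing the scales}

Condition~\ref{c:U} provides a separate Poisson process for each range of scales. These processes may depend on each other arbitrarily. We shall assemble one Poisson process from them, using the fact that large scales carry little entropy per unit of time.

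Call $I=(i2^j,(i+1)2^j]$, where $i,j\in\Z$, a dyadic interval of generation $j$. Restrict $\Pi$ to $I\times\{2^j<\|y\|^\alpha\le2^{j+1}\}$, and apply the map $(t,y)\mapsto(2^{-j}t-i,2^{-j/\alpha}y)$. The resulting configurations $U_I$ are i.i.d.\ and determine $\Pi$. Fix an increasing sequence of finite partitions that generates the $\sigma$-field of their state space, the $h$-th having at most $2^h$ cells. Let $U_I^h$ be the cell of the $h$-th partition containing $U_I$.

\begin{lem}\label{l:local}
There are numbers $\epsilon_h\to0$ with the following property. Let $\Pi,\Pi'$ be two copies of $\Pi$ on one space, let $2^j\le n<2^{j+1}$, and let $J$ be an interval of length $n$. Let $A$ be the event that $U_I^h(\Pi)\ne U_I^h(\Pi')$ for some $I$ that meets $J$ and has generation in $[j-h,j+h]$. Then
\[
\E\cut{L^{(n)}(J/n)-L'^{(n)}(J/n)}\le2\epsilon_h+\PP(A).
\]
\end{lem}

\begin{proof}
Let $\mathcal G_{g,h}$ be generated by the $U_I^h$ of generations in $[-g,g]$, and $\mathcal G_{g,\infty}$ by the corresponding $U_I$. For $s\in\R$ and $t\in[1,2]$, let $e_{g,h}(s,t)$ be the infimum of $\E\cut{L((s,s+t])-F}$ over $\mathcal G_{g,h}$-measurable $F$. By stochastic continuity it is continuous in $(s,t)$.

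The field $\mathcal G_{g,\infty}$ is invariant under all time translations. So $e_{g,\infty}$ does not depend on $s$, and it decreases to $0$ as $g\to\infty$. For fixed $g$, the function $e_{g,h}$ has period $2^g$ in $s$ and decreases to $e_{g,\infty}$ as $h\to\infty$. Both convergences are uniform, by Dini's theorem. Since $e_{h,h}\le e_{g,h}$ for $h\ge g$, we get $\epsilon_h:=1/h+\sup e_{h,h}\to0$.

The cells of the intervals that miss $(s,s+t]$ are independent of $L((s,s+t])$ and the other cells. By Fubini's theorem they can be frozen at suitable values. Thus $L((s,s+t])$ is within $\epsilon_h$ of a function of the cells of generations in $[-h,h]$ whose intervals meet $(s,s+t]$. Apply this, with the same function, to $\Pi^{(2^j)}$ and $\Pi'^{(2^j)}$. Passing from the normalization $2^j$ to $n$ multiplies the difference of the two copies by $(2^j/n)^{1/\alpha}\le1$.
\end{proof}

\begin{prop}\label{p:glue}
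Under Condition~\ref{c:U} there is a stationary coupling such that $L_n(1)-L^{(n)}(1)\pto0$.
\end{prop}

\begin{proof}
\emph{Step 1: one range of scales.} Since $B_{N,1}\dto L(1)$, Condition~\ref{c:U} gives numbers $\gamma_N\to0$ with the following property. For every multiple $M$ of $N$, there is a coupling in which the average of $\E\cut{\Delta_N(I')}$ over the blocks $I'=((j-1)N,jN]\subset(0,M]$ is at most $\gamma_N$. Put
\[
\Phi(s)=\sup_{N\ge1,\ t\le1}\big(\E\cut{sL_N(t)}\vee\E\cut{sL(t)}\big).
\]
By Lemma~\ref{l:fidi}, $\Phi(s)\downarrow0$ as $s\downarrow0$.

An interval $I=(i,i+n]\subset(0,M]$ with $n\ge N$ consists of full blocks and at most two shorter pieces. The norm of $\Delta_N(I)$ is at most the sum of the norms of $\Delta_N$ over these pieces, and each block lies in at most $n$ such intervals. Hence
\[
\frac1M\sum_{i=0}^{M-n}\E\cut{(N/n)^{1/\alpha}\Delta_N((i,i+n])}\le\frac nN\gamma_N+4\Phi\big((N/n)^{1/\alpha}\big).
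\]
Put $\epsilon'_h=4\Phi(2^{-h/\alpha})+1/h$. By Lemma~\ref{l:scale}, for each $h$ there is an integer $r(h)\ge0$ such that, for $r\ge r(h)$ and every multiple $M$ of $2^r$, some coupling satisfies
\begin{equation}\label{e:band}
\frac1M\sum_{i=0}^{M-n}\E\cut{\Delta_n((i,i+n])}\le\epsilon_h'\qquad\text{for all }2^{r+h}\le n\le2^{r+6h^2}.
\end{equation}

\emph{Step 2: random boundaries between the ranges.} Put $h_1=4$, $s_1=r(4)$ and $s_{k+1}=s_k+2h_k^2$. Let $h_{k+1}=h_k+1$ if $s_{k+1}\ge r(h_k+1)$, and $h_{k+1}=h_k$ otherwise. Then $s_k\ge r(h_k)$ and $h_k\to\infty$. For $\upsilon\in[0,1)$ put
\[
p_k=s_k+\floor{\upsilon h_k^2},\qquad q_k=p_{k+1}-h_k,
\]
so that $2h_k^2\le p_{k+1}-p_k\le6h_k^2$. Call $n$ \emph{$k$-good} if $j=\floor{\log_2n}$ lies in $[p_k+h_k,\,q_k-h_k]$.

If a large $n$ is good for no $k$, then $p_k-2h_k<j<p_k+h_k$ for some $k$. This forces $j\in(s_k-2h_k,\,s_k+h_k^2+h_k)$. These intervals are disjoint, so $n$ determines $k$. For uniformly distributed $\upsilon$, the event has probability at most $3/h_k$. Thus $n$ is good for some $k$ with probability tending to one.

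\emph{Step 3: decoupling.} Fix $\upsilon$ and $K$, and let $M=2^{s_{K+2}}$. For $k\le K$, let $\Pi_k$ be coupled with $(X_l)$ as in \eqref{e:band}, with $r=p_k$ and $h=h_k$. Realize all these couplings on one space.

For a dyadic interval $I\subset(0,M]$ of generation $q_k$, let $\zeta_{k,I}$ list the cells $U^{h_k}_{I'}(\Pi_k)$ of all $I'\subset I$ with generation in $[p_k,q_k]$. For fixed $k$ these lists are i.i.d. Order the pairs $(k,I)$ by decreasing $k$, and from left to right for equal $k$.

Let $\zeta_{>k}$ collect all lists with first index greater than $k$. It contains at most $M2^{-j}$ cells of each generation $j\ge p_{k+1}$, and each of them carries at most $h_k+1+j-p_{k+1}$ bits. Its entropy in bits therefore satisfies
\[
H(\zeta_{>k})\le M2^{-p_{k+1}}\sum_{i\ge0}(h_k+1+i)2^{-i}=2(h_k+2)M2^{-p_{k+1}} .
\]
By independence for fixed $k$ and the chain rule,
\[
\sum_I\big(H(\zeta_{k,I})-H(\zeta_{k,I}\mid\mathcal F_{k,I})\big)=H\big((\zeta_{k,I})_I\big)-H\big((\zeta_{k,I})_I\mid\zeta_{>k}\big)\le H(\zeta_{>k}).
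\]
The sum has $M2^{-q_k}$ terms. Lemma~\ref{l:BP}, with the inequalities of Pinsker and Jensen, gives mutually independent $\zeta^*_{k,I}$, distributed as $\zeta_{k,I}$, such that the average over $I$ of $\PP(\zeta^*_{k,I}\ne\zeta_{k,I})$ is at most
\[
\epsilon''_k:=\big((h_k+2)2^{-h_k}\big)^{1/2}.
\]

The lists $\zeta^*_{k,I}$ refer to disjoint families of dyadic intervals. Draw the corresponding $U_{I'}$ independently from their conditional laws given the listed cells, and draw all other $U_{I'}$ independently from their common law. This defines a copy $\Pi$ of the Poisson process.

Let $n$ be $k$-good, with $k\le K$. Then \eqref{e:band} applies to $n$ and $\Pi_k$. The generations that occur in Lemma~\ref{l:local} with $h=h_k$ lie in $[p_k,q_k]$. Since $n\le2^{q_k}$, each interval of generation $q_k$ meets at most $2\cdot2^{q_k}$ of the intervals $(i,i+n]$. Comparing $\Pi$ with $\Pi_k$ by that lemma, we find for the coupling of $(X_l)$ with $\Pi$ that
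\[
\frac1M\sum_{i=0}^{M-1}\E\cut{\Delta_n((i,i+n])}\le\epsilon'_{h_k}+2\epsilon_{h_k}+2\epsilon''_k+\frac nM .
\]

\emph{Step 4: averaging.} Mix these couplings over uniform $\upsilon$; for fixed $K$ only finitely many are involved. By Step 2 there are numbers $e_n\to0$, not depending on $K$, such that the mixture satisfies
\[
\frac1M\sum_{i=0}^{M-1}\E\cut{\Delta_n((i,i+n])}\le e_n+\frac nM
\]
for each fixed $n$ and all large $K$.

Put $\Lambda_l=L((l-1,l])$. Average the law of $(X_{i+l},\Lambda_{i+l})_{l\in\Z}$ over $0\le i<M$. The two marginal processes have fixed laws, so these averages are tight as $K\to\infty$. Any weak limit is shift-invariant and has the same marginals. Since $\cut{\Delta_n((0,n])}$ is a bounded continuous function of $(X_l,\Lambda_l)_{l=1}^n$, its expectation under the limit is at most $e_n$. Finally, draw $\Pi$ on each $(l-1,l]$ from its conditional law given $\Lambda_l$, independently for different $l$. The resulting coupling is stationary.
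\end{proof}

\subsection{Matching the clusters}

We first show that Condition~\ref{c:ac} extends to all blocks of length $o(n)$.

\begin{lem}\label{l:ac}
If $w_n\to\infty$, $\ell_n=o(n)$ and $u>0$, then
\[
n\PP\Big(|X_0|>ua_n,\ \max_{w_n<|j|\le\ell_n}|X_j|>ua_n\Big)\to0 .
\]
\end{lem}

\begin{proof}
We may assume $\ell_n\to\infty$. Put $E_j=\{|X_j|>ua_n\}$ and $\theta_n(r)=\PP(E_1^c\cap\dots\cap E_r^c\mid E_0)$. Decomposing according to the last exceedance gives
\begin{equation}\label{e:last}
\PP\Big(\bigcup_{1\le j\le nt}E_j\Big)=\PP(E_0)\sum_{r=0}^{\floor{nt}-1}\theta_n(r)\le\PP(E_0)\big(\ell_n+nt\,\theta_n(\ell_n)\big).
\end{equation}
By \eqref{e:pp}, the left side tends to $1-\exp(-\theta tu^{-\alpha})$. Letting $t\downarrow0$, we obtain $\liminf_n\theta_n(\ell_n)\ge\theta$. On the other hand, $\lim_r\lim_n\theta_n(r)=\theta$.

Fix $w$ and $r$, and suppose that there are exceedances at $0$ and in $(w,\ell_n]$. Either there is one in $(w,w+r]$, or the last one in $[0,w]$ is followed by $r$ non-exceedances and then by an exceedance within distance $\ell_n$. For large $n$ it follows that
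\[
\PP\Big(\bigcup_{w<j\le\ell_n}E_j\,\Big|\,E_0\Big)\le\PP\Big(\bigcup_{w<j\le w+r}E_j\,\Big|\,E_0\Big)+(w+1)\big(\theta_n(r)-\theta_n(\ell_n)\big).
\]
Let $n\to\infty$ and then $r\to\infty$. The upper limit of the left side is at most $\PP(\sup_{j>w}|Y_j|>1)$, which tends to $0$ as $w\to\infty$. Negative $j$ are handled by time reversal and \eqref{e:theta}.
\end{proof}

Let $y_l^*$ be the number of largest modulus among the $\hat y_{il}$, $i\ge1$.

\begin{prop}\label{p:match}
If $(X_k)$ is absolutely regular, there is a stationary coupling such that
\[
\max_{1\le l\le n}\big|X_l/a_n-n^{-1/\alpha}y_l^*\big|\pto0.
\]
\end{prop}

\begin{proof}
Take an odd, continuous, strictly increasing function $\psi$ with $\psi(x)^\alpha\PP(|X_0|>x)\to1$ as $x\to\infty$. Then $n^{-1/\alpha}\psi(a_nx)\to x$ locally uniformly. So $\max_{l\le n}|X_l/a_n-n^{-1/\alpha}\psi(X_l)|\pto0$. The sequence $(\psi(X_l))$ has the same tail process and mixing coefficients as $(X_l)$, and it satisfies \eqref{e:pp} and Lemma~\ref{l:ac} with the normalization $n^{1/\alpha}$. Only these properties are used below, so we assume $a_n=n^{1/\alpha}$.

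\emph{Step 1: anchors.} Put $x_k=2^{k/\alpha}$ and
\[
A=\Big\{y\in c_0:\ \sup_{j<0}|y_j|\le1<|y_0|,\ \|y\|\le2^{1/\alpha}\Big\}.
\]
Define $A_w\subset\R^{2w+1}$ by the same inequalities, with the indices restricted to $|j|\le w$. The variables $|Y_j|$ have no positive atoms. Hence $A_w$ has a finite partition $\mathcal C_w$ into sets of diameter at most $1/w$ whose boundaries are null for $(Y_j)_{|j|\le w}$. Put $p_w(C)=\PP(Y\in A,\,(Y_j)_{|j|\le w}\in C)$. If $w_k\le k$ increases to infinity slowly enough, the definition of the tail process gives
\begin{equation}\label{e:marks}
\sum_{C\in\mathcal C_{w_k}}\Big|2^k\PP\big((X_j/x_k)_{|j|\le w_k}\in C\big)-p_{w_k}(C)\Big|\to0 .
\end{equation}

For $k\ge5$, call a site $i$ an \emph{anchor of level $k$ with mark $C\in\mathcal C_{w_k}$} if $(X_{i+j}/x_k)_{|j|\le w_k}\in C$. An anchor of level $k$ is at distance greater than $w_k$ from every other anchor of level at least $k$.

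A point $\hat y$ of the Poisson process with $x_k<\|\hat y\|\le x_{k+1}$ is given the level $k$. Its anchor is the first $i$ with $|\hat y_i|>x_k$, and its mark is the cell containing $(\hat y_{i+j}/x_k)_{|j|\le w_k}$. The numbers of points with level $k$, anchor $i$ and mark $C$ are independent Poisson variables with means $2^{-k}p_{w_k}(C)$.

\emph{Step 2: conditional laws of blocks.} Let $g_k=\lceil2^{k/2}\rceil$. Choose integers $\ell_k$ such that, with $\lambda_k=\ell_k2^{-k}$,
\[
\lambda_k\to0,\qquad g_k=o(\ell_k),\qquad\beta(g_k-k)=o(\lambda_k).
\]
This is possible whatever the rate at which $\beta$ tends to zero. For each $k$, divide $\Z$ into blocks of length $\ell_k$, with a uniformly distributed offset. The offsets are independent of each other and of $(X_l)$, and we condition on them.

For a block $I$ of level $k$, let $\zeta=\zeta_{k,I}$ be the configuration of marked anchors of level $k$ of $(X_l)$ in $I$. Let $\pi_{k,I}$ be the law of its Poisson counterpart. Order the pairs $(k,I)$ by decreasing $k$, and from left to right for equal $k$. We claim that, uniformly in $I$ and in the offsets,
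\begin{equation}\label{e:cond}
\E\,\TV\big(\PP(\zeta\in\cdot\mid\mathcal F_{k,I}),\pi_{k,I}\big)=o(\lambda_k).
\end{equation}

Let $G_1$ be the event that $I$ contains an anchor of level $k$ and another anchor of level at least $k$. By Lemma~\ref{l:ac} with $n=2^k$,
\[
\PP(G_1)\le\ell_k\,\PP\Big(|X_0|>x_k,\ \max_{w_k<|j|\le\ell_k}|X_j|>x_k\Big)=o(\lambda_k).
\]
This bound and \eqref{e:marks} show that the probabilities of the one-point configurations under the law of $\zeta$ and under $\pi_{k,I}$ differ by $o(\lambda_k)$ in total. Configurations with two or more points have probability $o(\lambda_k)$ under both laws. Hence the law of $\zeta$ is within $o(\lambda_k)$ of $\pi_{k,I}$.

The field $\mathcal F_{k,I}$ is generated by the configuration $D$ of the marked anchors of level $k$ to the left of $I$ and of all marked anchors of higher levels. Obtain $D'$ from $D$ by deleting, for each $k'\ge k$, the anchors of level $k'$ within distance $g_k+w_{k'}$ of $I$. Then $D'$ depends only on the $X_l$ at distance more than $g_k$ from $I$, while $\zeta$ depends only on those at distance at most $k$. Let $\zeta^\circ$ be an independent copy of $\zeta$. Separating the left, middle and right parts of the sequence and then rejoining the outer two, we see that the laws of $(\zeta,D')$ and $(\zeta^\circ,D')$ are within $3\beta(g_k-k)$ in total variation.

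Let $G_2$ be the event that some deleted anchor lies outside $I$. Then
\[
\PP(G_2)\le\sum_{k'\ge k}2(g_k+k')\PP(|X_0|>x_{k'})=O(g_k2^{-k})=o(\lambda_k).
\]
The block $I$ contains an anchor of level at least $k$ with probability $O(\lambda_k)$. So $\PP(\zeta\ne\emptyset)$ and $\PP(D\ne D')$ are $O(\lambda_k)$. Also $\{\zeta\ne\emptyset,D\ne D'\}\subset G_1\cup G_2$.

Let $f$ be measurable with values in $[0,1]$. Subtracting $f(\emptyset,\cdot)$ from $f$ does not change $\E f(\zeta,D)-\E f(\zeta^\circ,D)$. It yields a function bounded by $1$ that vanishes when its first argument is empty. Replacing $D$ by $D'$ in both expectations, we get
\[
|\E f(\zeta,D)-\E f(\zeta^\circ,D)|\le2\PP(G_1\cup G_2)+6\beta(g_k-k)+2\PP(\zeta\ne\emptyset)\PP(D\ne D').
\]
The right side is $o(\lambda_k)$. The supremum of the left side over $f$ is the expected total variation distance between the conditional and unconditional laws of $\zeta$. This proves \eqref{e:cond}.

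\emph{Step 3: the coupling.} Lemma~\ref{l:BP} gives independent $\zeta^*_{k,I}$ with laws $\pi_{k,I}$ and $\PP(\zeta^*_{k,I}\ne\zeta_{k,I})=o(\lambda_k)$. To each of their marked anchors attach an independent sequence, drawn from $\nu$ conditioned on that level, anchor and mark. Add an independent Poisson process for the sequences with $\|y\|\le x_5$. For every value of the offsets, this produces a Poisson process $(\hat y_i)$ with intensity $\nu$.

To obtain $\Pi$, center each $\hat y_i$ at the first maximum of its modulus, and let $T_i$ be that position minus an independent uniform variable on $[0,1)$. The joint law of $(X_l)$ and the offsets is shift-invariant, and all the rules used commute with the shift. So the coupling is stationary.

\emph{Step 4: the error.} Fix $\epsilon>0$ and a positive integer $c$. Let $k_1$ be the largest integer with $x_{k_1}\le\epsilon n^{1/\alpha}$, and put $k_2=k_1+c$ and $w=w_{k_1}$. An \emph{exceedance} now means a value of modulus greater than $x_{k_1}$. Consider the following events.
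\begin{enumerate}
\item[(a)] $|X_l|\le x_{k_2+1}$ for $-n\le l\le2n$, and $\|\hat y_i\|\le x_{k_2+1}$ for each $\hat y_i$ with an exceedance in $[1,n]$.
\item[(b)] Any two exceedances of $(X_l)$ in $[-n,2n]$ are at distance at most $w$ or greater than $3k_2$.
\item[(c)] If $\hat y_i$ has an exceedance at $l\in[1,n]$, then all its exceedances are within distance $w$ of $l$, and no other $\hat y_{i'}$ has an exceedance at $l$.
\item[(d)] $\zeta^*_{k,I}=\zeta_{k,I}$ for $k_1\le k\le k_2$ and all blocks $I$ of level $k$ that meet $[-n,2n]$.
\end{enumerate}
Note that $n2^{-k_1}\le2\epsilon^{-\alpha}$. Event (a) fails with probability $O(2^{-c}+\PP(\|Y\|>2^{c/\alpha}))$, which is small for large $c$. For fixed $c$, the other events fail with probability tending to zero. For (b) this is Lemma~\ref{l:ac}. For (c) the probability is $O(\PP(\sup_{|j|>w}|Y_j|>1)+1/n)$. In (d) there are $O(1/\lambda_k)$ blocks of level $k$.

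Suppose that (a)--(d) hold and $n$ is large, and let $l\in[1,n]$. If $|X_l|>2\epsilon n^{1/\alpha}$, then by (b) the site $l$ belongs to a group of exceedances of diameter at most $w$, at distance more than $3k_2$ from the others. By (a), the largest modulus in the group lies in $(x_k,x_{k+1}]$ for some $k\in[k_1,k_2]$. The first site of the group where the modulus exceeds $x_k$ is an anchor of level $k$, within distance $w\le w_k$ of $l$. By (d), some $\hat y_i$ has the same level, anchor and mark. Hence
\[
|X_l-\hat y_{il}|\le x_{k_2}/w<\epsilon n^{1/\alpha}.
\]
So $\hat y_{il}$ is an exceedance, and $\hat y_{il}=y_l^*$ by (c).

If $|y^*_l|>2\epsilon n^{1/\alpha}$, then by (a) and (c) the corresponding point has level in $[k_1,k_2]$ and anchor within distance $w$ of $l$. By (d) we again get $|X_l-y_l^*|<\epsilon n^{1/\alpha}$. In the remaining case $|X_l-y_l^*|\le4\epsilon n^{1/\alpha}$. Let $n\to\infty$, then $c\to\infty$, and then $\epsilon\downarrow0$.
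\end{proof}

It remains to control the small values of the stable sequence. Put $z_{il}=n^{-1/\alpha}\hat y_{il}$ and
\[
\widetilde V_n^{(u)}(t)=\sum_{l=1}^{\floor{nt}}\sum_iz_{il}1_{\{|z_{il}|>u\}}-tb^{(u)}.
\]

\begin{lem}\label{l:smallxi}
Relation \eqref{e:smallX} holds with $\widetilde V_n$ and $\widetilde V_n^{(u)}$ in place of $V_n$ and $V_n^{(u)}$.
\end{lem}

\begin{proof}
For each $l$, the nonzero $z_{il}$ form a Poisson process with intensity $\mu/n$, and
\[
n^{-1/\alpha}(\xi_l-c_n)=\lim_{v\downarrow0}\Big(\sum_iz_{il}1_{\{|z_{il}|>v\}}-b^{(v)}/n\Big).
\]
For $\alpha<1$, the supremum in question thus has expectation at most $\int_{|x|\le u}|x|\,\mu(\rmd x)$, which tends to zero.

Let $\alpha\ge1$ and $0<v<u<1$. Put $w_{il}=z_{il}1_{\{v<|z_{il}|\le u\}}$, and let $R(m)$ be the sum $\sum_{l=1}^m\sum_iw_{il}$ minus its mean. Given $\Pi$, choose independently for each $i$ with $w_i\ne0$ a site $l$ with probability $|w_{il}|/|w_i|_1$, and place there a jump $|w_i|_1\,\mathrm{sign}(w_{il})$. These jumps form a Poisson process that is homogeneous in time. Their total intensity $\sigma$ over $n$ sites satisfies $\int\chi(|x|)\,\sigma(\rmd x)\le\delta(u)$.

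Let $R'(m)$ be the centered sum of the jumps at the sites $1,\dots,m$. Then $R(m)=\E(R'(m)\mid\Pi)$. By Jensen's inequality and \eqref{e:doob},
\[
\E\max_{m\le n}|R(m)|\le2\delta(u)^{1/2}+2\delta(u).
\]
As $v\downarrow0$, $R(m)$ tends to $\widetilde V_n(m/n)-\widetilde V_n^{(u)}(m/n)$. Between grid points this difference changes by at most $|b^{(u)}|/n$. Fatou's lemma and \eqref{e:delta} finish the proof.
\end{proof}

\subsection{Main theorem}

\begin{thm}\label{t:main}
Let $(X_k)$ be strictly stationary and jointly regularly varying with index $\alpha\in(0,2)$. Assume Conditions~\ref{c:mix} and~\ref{c:ac}, with the same $(r_n)$, and Condition~\ref{c:small}.
\begin{enumerate}
\item[(i)] For every sequence of positive integers with $n_{k+1}/n_k\to\infty$, there is a coupling such that
\[
L_{n_k}(t)-L^{(n_k)}(t)\pto0\qquad\text{for all }t\in[0,1].
\]
If the sign condition holds, then also $d_p(L_{n_k},L^{(n_k)})\pto0$.
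\item[(ii)] There is a stationary coupling such that
\[
L_n(t)-L^{(n)}(t)\pto0\qquad\text{for all }t\in[0,1]
\]
if and only if Condition~\ref{c:U} holds. This is the case whenever $(X_k)$ is strongly mixing. If the sign condition holds, such a coupling also satisfies $d_p(L_n,L^{(n)})\pto0$.
\item[(iii)] If $(X_k)$ is absolutely regular, then, with or without the sign condition, there is a stationary coupling such that
\[
\sup_{t\in[0,1]}\|L_n(t)-\widetilde L_n(t)\|\pto0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
The first assertion of (i) is Proposition~\ref{p:lac}.

For (ii), assume Condition~\ref{c:U} and take the coupling of Proposition~\ref{p:glue}. Fix $t\in(0,1]$ and put $n'=\floor{nt}$. Then $\Delta_{n'}((0,n'])\pto0$, so $\Delta_n((0,n'])\pto0$ by Lemma~\ref{l:scale}. Since $L_n(t)=L_n(n'/n)$ and $L^{(n)}(t)-L^{(n)}(n'/n)\pto0$, the approximation holds at $t$.

Conversely, take a stationary coupling with $\E\cut{L_n(1)-L^{(n)}(1)}\to0$. The variables $L^{(n)}((j-1,j])$ are independent copies of $L(1)$. By stationarity, $\E\cut{B_{n,j}-L^{(n)}((j-1,j])}$ equals the preceding expectation for every $j$. Couple each $L^{(n)}((j-1,j])$ independently with a copy of $B_{n,1}$, using the joint law of $L^{(n)}(1)$ and $L_n(1)$. This gives
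\[
\sup_mD_{n,m}\le2\E\cut{L_n(1)-L^{(n)}(1)}\to0.
\]
The assertion about strong mixing is Lemma~\ref{l:strong}.

Now assume the sign condition, and let $n$ run through $(n_k)$ in case (i) and through all integers in case (ii). By Theorem~\ref{t:Kr}, the pairs $(L_n,L^{(n)})$ are tight in the product of the weak $M_1$ topologies. Let $(L',L'')$ be a subsequential limit. Both components have the law of $L$, so they are almost surely continuous at each fixed $t$. Hence $L'(t)=L''(t)$ almost surely for all rational $t\in[0,1]$, and $L'=L''$. As $d_p$ is continuous, $d_p(L_n,L^{(n)})\pto0$.

For (iii), take the coupling of Proposition~\ref{p:match}, and put $z_l^*=n^{-1/\alpha}y_l^*$. Fix $u\in(0,1)$. With probability tending to one, $\sum_iz_{il}1_{\{|z_{il}|>u\}}=z_l^*1_{\{|z_l^*|>u\}}$ for all $1\le l\le n$. The number of these $l$ with $|z_l^*|>u/2$ has bounded mean. The probability that one of the $|z_l^*|$ is within $\epsilon$ of $u$ is at most $\mu\{x:||x|-u|\le\epsilon\}$, which tends to zero with $\epsilon$. Proposition~\ref{p:match} therefore gives
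\[
\sup_{t\le1}|V_n^{(u)}(t)-\widetilde V_n^{(u)}(t)|\pto0 .
\]
By \eqref{e:smallX} and Lemma~\ref{l:smallxi}, $\sup_{t\le1}|V_n(t)-\widetilde V_n(t)|\pto0$. Comparing the increments of the two step functions, and using $b_n\to0$ and $n^{-1/\alpha}c_n\to0$, we obtain
\begin{equation}\label{e:termwise}
\max_{1\le l\le n}|X_l/a_n-n^{-1/\alpha}\xi_l|\pto0 .
\end{equation}
This bounds $\sup_{t\le1}|W_n(t)-\widetilde W_n(t)|$ and completes the proof.
\end{proof}

\begin{rem}
Under the sign condition, part (i) has the hypotheses of Theorem~\ref{t:Kr} and contains its conclusion, since every subsequence has a further subsequence with ratios tending to infinity. It also describes different sample sizes jointly. The proof of Proposition~\ref{p:lac} approximates the $L_{n_k}$ by independent copies of $L$. Hence, for bounded $d_p$-Lipschitz $f$, the covariance of $f(L_n)$ and $f(L_{n'})$ tends to zero as $n\to\infty$ and $n'/n\to\infty$. By Chebyshev's inequality,
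\[
\frac1{\log n}\sum_{k=1}^n\frac{f(L_k)}k\pto\E f(L).
\]
\end{rem}

\begin{rem}
Suppose that $\PP(|X_0|>x)\sim x^{-\alpha}$, and take $a_n=n^{1/\alpha}$. Part (iii) then gives a decomposition $X_k=\xi_k+R_k$, in which $(\xi_k,R_k)$ is stationary, $(\xi_k)$ is stable, and
\[
\max_{l\le n}\big|R_1+\dots+R_l-l(a_nb_n-c_n)\big|=o_\PP(n^{1/\alpha}).
\]
For $\alpha<1$ there is no centering. For any tail, part (iii) shows that $L_n$ and $\widetilde L_n$ have the same limits in distribution in every metric dominated by the uniform one.
\end{rem}

\section{Examples}\label{s:ex}

Models satisfying the standing assumptions are discussed in~\cite[Section 4]{BKS} and~\cite[Section 4]{Kr}. Part (ii) of Theorem~\ref{t:main} applies to those that are strongly mixing, and part (iii) to those that are absolutely regular. In the examples below $\alpha\in(0,1)$.

\begin{ex}[Moving maxima]
Let $X_k=Z_k\vee Z_{k-1}$, where the $Z_k$ are i.i.d.\ Fr\'echet variables with index $\alpha$. For this sequence $L_n$ does not converge in the standard $M_1$ topology~\cite[Example 4.2]{Kr}. It is $1$-dependent, so part (iii) applies and gives an approximation in the uniform metric. Here $\xi_k=\sigma_k+\sigma_{k-1}$, where the $\sigma_k$ are i.i.d.\ positive stable variables with L\'evy measure $\frac\alpha2x^{-\alpha-1}\rmd x$. Part (iii) applies equally to $X_k=Z_k-Z_{k-1}$, which violates the sign condition, and then $\xi_k=\sigma_k-\sigma_{k-1}$.
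\end{ex}

\begin{ex}[Condition~\ref{c:U} does not give uniform approximation]
With the same $(Z_k)$, let $X_k=Z_k1_{\{k+\omega\text{ is even}\}}$, where $\omega$ is uniform on $\{0,1\}$ and independent of $(Z_k)$. The standing assumptions hold with $Y_j=0$ for $j\ne0$, so the $\xi_k$ are i.i.d. The blocks $B_{n,j}$ are i.i.d.\ for even $n$, and become i.i.d.\ after at most one term is deleted from each when $n$ is odd. Thus Condition~\ref{c:U} holds.

All nonzero values of $(X_k)$ occur at times of the same parity. With probability bounded away from zero, $(\xi_k)_{k\le n}$ exceeds $n^{1/\alpha}$ at both an even and an odd time. So \eqref{e:termwise}, and with it the conclusion of (iii), fails for every coupling.
\end{ex}

\begin{ex}[Failure along geometric sequences]
We construct a nonnegative sequence that satisfies the hypotheses of Theorem~\ref{t:Kr} and has the following property. For every integer $R\ge2$, no coupling, stationary or not, satisfies $L_{R^k}(1)-L^{(R^k)}(1)\pto0$. Thus part (i) does not extend to geometric sequences, and Condition~\ref{c:U} does not follow from the standing assumptions.

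Let $z_{j,i}$, for $j\ge0$ and $i\in\Z/4^j\Z$, be independent. Let $z_{j,i}$ have density $\alpha x^{-\alpha-1}$ on $(2^{j/\alpha},2^{(j+1)/\alpha}]$, with the remaining mass at $0$. Let $\omega$ be a Haar distributed $2$-adic integer, and put
\[
X_k=\sup_{j\ge0}z_{j,k+\omega}.
\]
We shall fix a typical array $z$, so that $\omega$ is the only source of randomness. For fixed $z$ the sequence is strictly stationary.

For $1\le x<2^{1/\alpha}$, the number of $i$ with $z_{j,i}>x2^{j/\alpha}$ is binomial with mean $2^j(x^{-\alpha}-1/2)$. By Chebyshev's inequality, the Borel--Cantelli lemma and monotonicity in $x$, almost every $z$ satisfies
\begin{equation}\label{e:extail}
\sum_j\PP(z_{j,\omega}>x)\sim x^{-\alpha}\qquad(x\to\infty).
\end{equation}

Next let $n=2^r$, and let $f\ge0$ be continuous with compact support in $[0,C]\times(0,\infty)$. Define $X_k'$ like $X_k$, but using only $|j-r|\le c$. Put
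\[
G_r(z)=\E_\omega\exp\Big\{-\sum_kf(k/n,n^{-1/\alpha}X'_k)\Big\}.
\]
For fixed $\omega$ and large $r$, the variables $X_k'$, $0\le k\le Cn$, are i.i.d.\ under the law of $z$. So $\E_zG_r$ tends to the Laplace functional of the Poisson process with intensity $\rmd t\,\alpha x^{-\alpha-1}\rmd x$, restricted to $2^{-c}<x^\alpha\le2^{c+1}$. Two independent values $\omega,\omega'$ use disjoint parts of $z$, unless they are within $Cn$ of each other modulo $4^{r-c}$. Hence $\mathrm{Var}_zG_r=O(2^{-r})$, and $G_r$ converges almost surely.

Fix $z$ for which \eqref{e:extail} holds and this convergence holds for all $c$ and a countable convergence determining class of $f$. By \eqref{e:extail}, the indices $j>r+c$ affect $X_0,\dots,X_{\floor{Cn}}$ with probability $O(2^{-c})$. The indices $j<r-c$ do not affect $f$ when $c$ is large. So $\sum_k\delta_{(k/n,\,n^{-1/\alpha}X_k)}$ converges to the unrestricted Poisson process along $n=2^r$. By the scale invariance of the limit, it converges along all $n$.

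Fatou's lemma and \eqref{e:extail} now give $\PP(X_0>x)\sim x^{-\alpha}$, so we take $a_n=n^{1/\alpha}$. Inequality \eqref{e:last} shows that $\theta_n(\ell_n)\to1$ whenever $\ell_n=o(n)$, and the same holds in reversed time. Hence the sequence is jointly regularly varying with $Y_j=0$ for $j\ne0$, and Condition~\ref{c:ac} holds for every $r_n=o(n)$. Let $r_n\to\infty$ so slowly that $n\sum_{j=1}^{r_n}\PP(X_0>ua_n,X_j>ua_n)\to0$ for all $u>0$. Then both terms in Condition~\ref{c:mix} tend to the Laplace functional of the Poisson limit. All hypotheses of Theorem~\ref{t:Kr} are therefore satisfied.

Let $n_k=R^k$, and suppose that $V_{n_k}(1)-n_k^{-1/\alpha}V(n_k)\pto0$ for some coupling. We may assume that $\omega$ is defined on the same space. Let $v_k$ be $V_{n_k}(1)$ computed using only the indices $j\le2\log_2n_k$. By \eqref{e:extail}, $\PP(v_k\ne V_{n_k}(1))\to0$. The vector $(v_1,\dots,v_K)$ depends only on $\omega$ modulo $4^{\floor{2K\log_2R}}$, so it takes at most $R^{4K}$ values.

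Stable densities are bounded and $V$ has independent increments. So, given $V(n_1),\dots,V(n_{k-1})$, the variable $n_k^{-1/\alpha}V(n_k)$ has a density bounded by a constant $C_R$. For $2\epsilon C_R\le1$, a union bound over the values of the vector and over sets of indices gives
\[
\PP\Big(|n_k^{-1/\alpha}V(n_k)-v_k|\le\epsilon\text{ for at least half of the }k\le K\Big)\le R^{4K}2^K(2\epsilon C_R)^{K/2}.
\]
For small $\epsilon$ the right side tends to zero as $K\to\infty$. The assumed convergence in probability makes the left side tend to one, a contradiction.
\end{ex}

\end{document}
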